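\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\OP}{\mathrm{O}_{\mathrm P}}
\newcommand{\oP}{\mathrm{o}_{\mathrm P}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bA}{\bs A}\newcommand{\bB}{\bs B}\newcommand{\bG}{\bs G}
\newcommand{\bI}{\bs I}\newcommand{\bQ}{\bs Q}\newcommand{\bR}{\bs R}
\newcommand{\bS}{\bs S}\newcommand{\bV}{\bs V}\newcommand{\bX}{\bs X}
\newcommand{\bY}{\bs Y}\newcommand{\ba}{\bs a}\newcommand{\be}{\bs e}
\newcommand{\bm}{\bs m}\newcommand{\bv}{\bs v}
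\newcommand{\bal}{\bs\alpha}\newcommand{\bbe}{\bs\beta}
\newcommand{\bth}{\bs\theta}\newcommand{\bGa}{\bs\Gamma}
\newcommand{\bDe}{\bs\Delta}
\newcommand{\hth}{\widehat{\bs\theta}}\newcommand{\hI}{\widehat{\bs I}}
\newcommand{\hS}{\widehat{\bs S}}\newcommand{\hM}{\widehat M}
\newcommand{\cM}{\widehat{\mathcal M}}
\newcommand{\bcM}{\widehat{\bs{\mathcal M}}}
\newcommand{\bcB}{\bs{\mathcal B}}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\ve}{\varepsilon}
\newcommand{\nt}{{\lfloor nt\rfloor}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large\bf Change detection in stable INAR($p$) processes with\\[3pt]
heavy-tailed innovations: the third-moment threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

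\begin{abstract}
\emph{Pap and Szab\'o proved that the least squares CUSUM process of a stable INAR($p$) model converges to a Brownian bridge under sixth moment conditions. If some coefficient is positive and the innovation is nondegenerate, we show that this convergence holds exactly when the truncated third moment of the innovation is slowly varying. We also quantify the failure of their tests, assuming a finite innovation variance and a rank condition that holds whenever the first coefficient is positive. Without slow variation, each coefficient test of nominal level $\gamma$ has upper limiting size $\gamma^{1/4+\mathrm o(1)}$ as $\gamma\to0$, while the test for the innovation mean stays valid. For the epidemic test the worst case is given exactly by the range of a Wiener process: a nominal $5\%$ becomes about $32\%$. This worst case persists under every weakening of the third moment by a factor tending to infinity.}
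\end{abstract}

\section{Introduction}

Fix an integer $p\geq1$ and let the counts $(X_k)_{k\geq-p+1}$ evolve according to
\begin{equation}\label{model}
 X_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}\xi_{i,k,j}+\ve_k,\qquad k\geq1 .
\end{equation}
Here $\xi_{i,k,j}$ is a Bernoulli variable with mean $\alpha_i$, and the innovations $\ve_k$ are copies of a nonnegative integer-valued variable $\ve$. These variables and the initial vector are mutually independent. The law of the initial vector is arbitrary but fixed. We only consider the stable case $\alpha_1+\dots+\alpha_p<1$ of this INAR($p$) process.

Pap and Szab\'o (2013) test the constancy of the parameters of \eqref{model} with a CUSUM process built from conditional least squares (CLS) estimates. Their construction follows Gombay (2008) and is close to that of Kang and Lee (2009). The critical values of their one-sided, two-sided and epidemic tests all come from their Theorem 3.1, which gives a Brownian bridge limit when the innovation and the initial values have six finite moments. Counts such as disease cases may contain rare large outbreaks, and a test should not mistake these for a change. We therefore ask how far this theorem can be improved, and how wrong the tests are once it fails.

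Some related results are known. Nedényi (2014) studies online residual CUSUM procedures for multitype Galton--Watson processes. She needs more than four moments with CLS estimates and more than two with weighted ones, which lead to a different statistic. For the CLS estimator of an offspring mean, asymptotic normality under three moments is classical (Klimko and Nelson, 1978). The closest work on heavy tails is that of Barczy, Basrak, Kevei, Pap and Planini\'c (2021), who find the limit law of that estimator when the immigration is regularly varying with index in $(1,2)$. We borrow their observation that a large count $X$ contributes approximately $X^{3/2}$ times a normal variable to the score. These results give sufficient conditions, and do not determine the size of the tests under heavy tails.

Our criterion is modelled on those of Gin\'e, G\"otze and Mason (1997) and Cs\"org\H o, Szyszkowicz and Wang (2003) for self-normalized i.i.d.\ sums. Their theorems do not apply here, because the summands are dependent and the normalizing matrix is estimated from the model. Time-changed Wiener processes, which appear in our proofs, are familiar from CUSUM tests with deterministic heteroscedasticity; see G\'orecki, Horv\'ath and Kokoszka (2018). In our case the time change is random and is produced by a homogeneous model.

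We now formulate the answer. Put
\[
 L(x):=\EE\bigl(\ve^3\ind_{\{\ve\leq x\}}\bigr),
\]
and recall that $L$ is slowly varying if $L(2x)/L(x)\to1$ as $x\to\infty$. This holds if $\EE\ve^3<\infty$, and it implies that all moments of order below three are finite. When some $\alpha_i$ is positive and $\ve$ is nondegenerate, slow variation of $L$ is necessary and sufficient for the bridge limit. With finite variance and a rank condition, there is moreover a dichotomy for the coefficient tests. Either their limiting size equals the nominal level $\gamma$, or their upper limiting size is $\gamma^{1/4+\mathrm o(1)}$ as $\gamma\to0$.

Section 2 recalls the tests. Section 3 states the criterion, Section 4 states the size bounds and the example showing their sharpness, and Section 5 gives numerical values. Appendix A approximates the test process and proves sufficiency. Appendix B proves the remaining assertions, and Appendix C collects auxiliary results. Limits are taken as $n\to\infty$ unless we say otherwise, and $K$ is a constant that may change from line to line.

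\section{The estimates and the test process}

\subsection{Parameter estimates}

Write $\bX_k:=(X_k,\dots,X_{k-p+1})^\top$ and $\bY_k:=(\bX_{k-1}^\top,1)^\top$. Let
\[
 \bal:=(\alpha_i)_{i\leq p},\qquad \bbe:=(\alpha_i(1-\alpha_i))_{i\leq p},\qquad
 \mu:=\EE\ve,\qquad \sigma^2:=\operatorname{Var}\ve,\qquad \bth:=(\bal^\top,\mu)^\top,
\]
whenever the moments exist. The CLS estimate and the residuals are
\[
 \bQ_k:=\sum_{j=1}^k\bY_j\bY_j^\top,\qquad
 \hth_n:=\bQ_n^{-1}\sum_{k=1}^nX_k\bY_k,\qquad
 \hM_k:=X_k-\hth_n^\top\bY_k .
\]
Let $\widehat\bbe_n$ be the plug-in estimate of $\bbe$, and set
\[
 \widehat\sigma_n^2:=\frac1n\sum_{k=1}^n\bigl(\hM_k^2-\widehat\bbe_n^\top\bX_{k-1}\bigr),\qquad
 \hI_n:=\sum_{k=1}^n\bigl(\widehat\bbe_n^\top\bX_{k-1}+\widehat\sigma_n^2\bigr)\bY_k\bY_k^\top .
\]
(The minus sign before the variance estimate in the arXiv text of Pap and Szab\'o is a misprint.) The test process is
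\begin{equation}\label{process}
 \bcM_n(t):=\hI_n^{-1/2}\hS_\nt,\quad 0\leq t\leq1,\qquad \hS_k:=\sum_{j=1}^k\hM_j\bY_j ,
\end{equation}
with the symmetric square root. We put $\bcM_n:=\bs0$ unless both $\bQ_n$ and $\hI_n$ are positive definite. Thus \eqref{process} is defined for every innovation law.

\subsection{The three tests}

The component $\cM_n^{(i)}$ is used for $\alpha_i$ if $i\leq p$, and for $\mu$ if $i=p+1$. The one-sided, two-sided and epidemic tests use the functionals
\[
 F_1(f):=\sup f,\qquad F_2(f):=\sup|f|,\qquad F_3(f):=\sup f-\inf f .
\]
The one-sided test in the opposite direction is handled by symmetry. If $f(0)=0$, then $F_1(f)\leq F_2(f)\leq F_3(f)$.

Let $W$ be a standard Wiener process and $B$ a Brownian bridge on $[0,1]$. Test $m$ of nominal level $\gamma$ rejects when $F_m(\cM_n^{(i)})\geq C_m(\gamma)$, where $\PP(F_m(B)\geq C_m(\gamma))=\gamma$. The Smirnov, Kolmogorov and Kuiper distributions all have logarithmic tail asymptotic to $-2c^2$. Hence
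\begin{equation}\label{critical}
 C_m(\gamma)^2\sim\tfrac12\log(1/\gamma)\qquad\text{as }\gamma\to0,\quad m=1,2,3 .
\end{equation}
The \emph{upper limiting size} of the test under \eqref{model} is
\[
 \pi_{m,i}(\gamma):=\limsup_{n\to\infty}\PP\bigl(F_m(\cM_n^{(i)})\geq C_m(\gamma)\bigr).
\]

\section{Validity of the Brownian bridge limit}

Let $\bcB$ be a $(p+1)$-dimensional standard Brownian bridge. Processes converge in the Skorokhod space.

\begin{Thm}\label{iff}
Let the process \eqref{model} be stable and let $\ve$ be nondegenerate. If $\bal\neq\bs0$, then
\[
 \bcM_n\distr\bcB\qquad\text{if and only if}\qquad L\text{ is slowly varying}.
\]
If $\bal=\bs0$, then $\EE\ve^2<\infty$ is sufficient for $\bcM_n\distr\bcB$.
\end{Thm}

\begin{remark}
The equivalence assumes no moment of $\ve$ and no regularity of its tail. The exponent three comes from the thinning. The centring of the CUSUM is governed by sums of squares of the counts, whereas its conditional variance is governed by sums of cubes. With finite variance the former grow linearly in time, but the latter may still grow in a few large steps.
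\end{remark}

\section{The tests beyond the threshold}

Let $\bA$ be the companion matrix with first row $\bal^\top$ and ones on the subdiagonal. With $\be_i$ denoting the unit vectors, put
\[
 \bv_j:=\bA^j\be_1=(\psi_j,\dots,\psi_{j-p+1})^\top,\qquad
 \bG_j:=(\bbe^\top\bv_j)\bv_j\bv_j^\top,\qquad \bG:=\sum_{j\geq0}\bG_j .
\]
Here $\psi_j=0$ for $j<0$, $\psi_0=1$, and $\psi_j=\sum_i\alpha_i\psi_{j-i}$ for $j\geq1$. The $\psi_j$ lie in $[0,1]$ and decay geometrically.

\begin{defi}
The process \eqref{model} satisfies condition $\mathbf R$ if it is stable, $0<\sigma^2<\infty$, and $\bG$ is nonsingular.
\end{defi}

The matrix with columns $\bv_0,\dots,\bv_{p-1}$ is unit triangular, so $\bG$ is nonsingular whenever $\alpha_1>0$. It is also nonsingular when $\bA$ is primitive, since then $\bA$ is invertible and $\bv_j$ is positive for large $j$.

\subsection{The size of the tests}

\begin{Thm}\label{size}
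Suppose that condition $\mathbf R$ holds.
\begin{enumerate}
\item[\textup{(i)}] The component for the innovation mean satisfies $\cM_n^{(p+1)}\distr B$.
\item[\textup{(ii)}] For $i\leq p$, $m\in\{2,3\}$ and $c>0$,
\[
 \limsup_{n\to\infty}\PP\bigl(F_m(\cM_n^{(i)})\geq c\bigr)\leq\PP(F_m(W)\geq c).
\]
\item[\textup{(iii)}] Let $i\leq p$ and $m\in\{1,2,3\}$. If $L$ is slowly varying, then $\pi_{m,i}(\gamma)=\gamma$ for all $\gamma\in(0,1)$. Otherwise
\[
 \lim_{\gamma\to0}\frac{\log\pi_{m,i}(\gamma)}{\log\gamma}=\frac14 .
\]
\end{enumerate}
\end{Thm}

\begin{remark}
By (iii), the coefficient tests do not even remain conservative at small levels. The exponent $1/4$ depends neither on the coefficients nor on the way in which slow variation fails.
\end{remark}

\subsection{A least favourable innovation distribution}

To test all parameters at overall level $\gamma$, Pap and Szab\'o apply a test of level $\gamma^*:=1-(1-\gamma)^{1/(p+1)}$ to each component. The following example treats this simultaneous procedure as well.

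\begin{Thm}\label{example}
Let $h:[0,\infty)\to[1,\infty)$ satisfy $h(x)\to\infty$ as $x\to\infty$. There is a nondegenerate innovation law with $\EE(\ve^3/h(\ve))<\infty$, and with finite moments of all orders below three, for which the following hold. In both parts $\bal$ ranges over the stable coefficient vectors with $\alpha_1>0$.
\begin{enumerate}
\item[\textup{(i)}] For every $p\geq1$, $i\leq p$ and $c>0$,
\[
 \sup_{\bal}\limsup_{n\to\infty}\PP\bigl(F_3(\cM_n^{(i)})\geq c\bigr)=\PP(F_3(W)\geq c).
\]
\item[\textup{(ii)}] For every $\gamma\in(0,1)$ and $m\in\{2,3\}$,
\[
 \lim_{p\to\infty}\inf_{\bal}\limsup_{n\to\infty}
 \PP\Bigl(\max_{i\leq p+1}F_m(\cM_n^{(i)})\geq C_m(\gamma^*)\Bigr)=1 .
\]
\end{enumerate}
\end{Thm}

\begin{remark}
By Theorems \ref{size}(ii) and \ref{example}(i), the upper $\gamma$-quantile of $F_3(W)$ is the smallest constant critical value that gives Test 3 for a coefficient upper limiting size at most $\gamma$ for every process satisfying $\mathbf R$. For Tests 1 and 2 we determine the exponent, but not the exact worst case at a fixed level.
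\end{remark}

\section{Illustration}

Let the model be stable with $\alpha_1>0$, and let $\PP(\ve=k)$ be proportional to $k^{-\nu-1}$ for $k\geq1$, where $\nu>0$. The theorem of Pap and Szab\'o covers $\nu>6$. By Theorem \ref{iff}, the bridge limit holds exactly for $\nu\geq3$. This includes $\nu=3$, where the third moment is infinite and $L$ grows logarithmically. For $2<\nu<3$ the tests for $\mu$ remain valid, while the coefficient tests have the exponent $1/4$ of Theorem \ref{size}.

Let $\overline\Phi$ be the standard normal tail. The distribution of the range of $W$ (Feller, 1951) is given by
\begin{equation}\label{feller}
 \PP(F_3(W)\geq c)=8\sum_{k\geq1}(-1)^{k-1}k\,\overline\Phi(kc).
\end{equation}
The usual $5\%$ and $1\%$ critical values of Test 3 are $1.747$ and $2.001$. By \eqref{feller}, the worst upper limiting sizes under $\mathbf R$ are about $0.32$ and $0.18$. To guarantee an asymptotic level of $5\%$ throughout this class, the critical value must be raised to about $2.50$.

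\appendix

\section{The process under a finite innovation variance}

In this appendix $0<\sigma^2<\infty$. We identify $\RR^p$ with $\RR^p\times\{0\}\subset\RR^{p+1}$, and border $p\times p$ matrices with zeros when necessary. Let $(\cF_k)$ be the filtration generated by the counts and the innovations, and put
\[
 M_k:=X_k-\bth^\top\bY_k,\qquad D_k:=M_k-(\ve_k-\mu),\qquad
 s_k:=\EE(M_k^2\mid\cF_{k-1})=\bbe^\top\bX_{k-1}+\sigma^2,
\]
\[
 \bS_k:=\sum_{j=1}^kM_j\bY_j,\qquad \bI_k:=\sum_{j=1}^ks_j\bY_j\bY_j^\top,\qquad
 \bDe_k:=\bQ_k-\frac kn\bQ_n,\qquad T_k:=\sum_{j=1}^k\ve_j^3 .
\]
When $\bQ_n$ is invertible, the normal equations give
\begin{equation}\label{identity}
 \hth_n-\bth=\bQ_n^{-1}\bS_n,\qquad
 \hS_k=\bS_k-\frac kn\bS_n-\bDe_k(\hth_n-\bth).
\end{equation}

\subsection{Branching representation}

Regard $X_k$ as the number of individuals born or immigrating at time $k$. Each of them has a child at time $k+i$ with probability $\alpha_i$, independently for $i=1,\dots,p$. Let $\zeta_j$ count the members of one immigrant's family born $j$ steps after its arrival, with $\zeta_0=1$. Then $\EE\zeta_j=\psi_j$. The family size $\zeta$ is the total progeny of a subcritical Galton--Watson process with bounded offspring, so it has all moments. Therefore $\EE\zeta_j^4\leq(\psi_j\EE\zeta^8)^{1/2}$ decays geometrically.

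Replace the initial individuals by the families of i.i.d.\ innovations $\ve_k$, $k\leq0$. This gives a stationary ergodic version of the process. Both the removed and the added individuals have finitely many descendants at positive times, so the two versions agree for all large $k$, almost surely. Thus $\bS_k$, $\bQ_k$, $\bI_k$ and the partial sums of $M_k^2$ and $\|\bY_k\|^3$ change by almost surely bounded amounts. We control the test process only through these sums, with normalizations that tend to infinity. Hence we may calculate with the stationary version, and do so until Subsection \ref{infinite}.

Let $\cE$ be the $\sigma$-field generated by all innovations, and write
\[
 \bX_{k-1}=\bm_k+\bR_k,\qquad \bm_k:=\EE(\bX_{k-1}\mid\cE)=\sum_{j\geq0}\ve_{k-1-j}\bv_j .
\]
The $L^4$ norm of a sum of $l$ centred i.i.d.\ variables is at most $K\sqrt l$ times that of one summand. Apply this to the families of each arrival time, and use the inequalities of Minkowski and Jensen. For some $\varrho\in(0,1)$ we obtain
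\begin{equation}\label{moments}
 \EE(\|\bR_k\|^\nu\mid\cE)\leq K\sum_{j\geq0}\varrho^j\ve_{k-1-j}^{\nu/2},\qquad
 \|\bm_k\|^\nu\leq K\sum_{j\geq0}\varrho^j\ve_{k-1-j}^{\nu},\qquad 1\leq\nu\leq4 .
\end{equation}
In particular $\EE\|\bR_k\|^4<\infty$, and $\EE\|\bY_k\|^\nu<\infty$ whenever $1\leq\nu\leq4$ and $\EE\ve^\nu<\infty$.

\subsection{The estimates}

\begin{Lem}\label{second}
The following assertions hold.
\begin{enumerate}
\item[\textup{(i)}] The matrix $\bQ_n/n$ converges to the positive definite matrix $\EE(\bY_1\bY_1^\top)$. Uniformly in $k\leq n$, the matrix $\bDe_k$ is $\oP(n)$ and its last row is $\OP(\sqrt n)$. If $\EE\ve^{5/2}<\infty$, then $\max_{k\leq n}\|\bDe_k\|=\OP(n^{4/5})$.
\item[\textup{(ii)}] We have $\hth_n-\bth=\OP(\|\bS_n\|/n)=\oP(1)$ and
\[
 \hI_n-\bI_n=\OP\Bigl(\|\hth_n-\bth\|\sum_{k=1}^n\|\bY_k\|^3\Bigr)+\oP(n).
\]
The last row of $\hI_n-\bI_n$ is $\oP(n)$.
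\end{enumerate}
\end{Lem}

\begin{proof}
The ergodic theorem gives the limit of $\bQ_n/n$ and the first bound on $\bDe_k$. Each count has conditional variance at least $\sigma^2$ given its past. Considering the most recent count involved, we see that no nontrivial linear combination of counts is constant. Hence the limit is positive definite.

For the rates, let $\bs z_k$ be the centred version of $\bX_k$, or of $(\bX_k,\bX_k^{\otimes2})$. Since the conditional mean and variance of $X_k$ are affine in $\bX_{k-1}$, we have $\EE(\bs z_k\mid\cF_{k-1})=\bs D\bs z_{k-1}$. Here $\bs D=\bA$ in the first case. In the second, $\bs D$ is block triangular with diagonal blocks $\bA$ and $\bA^{\otimes2}$, as in Lemma A.1 of Pap and Szab\'o. In both cases $\Id-\bs D$ is invertible, and
\[
 (\Id-\bs D)\sum_{j=0}^{k-1}\bs z_j=\sum_{j=1}^k(\bs z_j-\bs D\bs z_{j-1})-\bs z_k+\bs z_0 .
\]
If $\bs z_0\in L^\nu$ with $1<\nu\leq2$, the right side is $\OP(n^{1/\nu})$ uniformly in $k\leq n$. This follows from the Doob and von Bahr--Esseen inequalities for the martingale and a union bound for $\bs z_k$. Take $\nu=2$ and $\nu=5/4$ in the two cases.

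The ergodic theorem also gives $\bS_n/n\to\bs0$. Thus $\hth_n$ is consistent by \eqref{identity}. Since $\sum\hM_k^2=\sum M_k^2-\bS_n^\top\bQ_n^{-1}\bS_n$, the estimate $\widehat\sigma_n^2$ is consistent too. Finally,
\[
 \hI_n-\bI_n=\sum_{k=1}^n\bigl((\widehat\bbe_n-\bbe)^\top\bX_{k-1}+\widehat\sigma_n^2-\sigma^2\bigr)\bY_k\bY_k^\top ,
\]
and the entries in the last row have degree at most two in the counts. This proves (ii).
\end{proof}

\subsection{A conditionally Gaussian approximation}

For $\bs x\in[0,\infty)^p$ put $g(\bs x):=(\bbe^\top\bs x)^{1/2}\bs x$. Define
\[
 \bV_k:=\sum_{l=1}^kg(\bm_l)g(\bm_l)^\top,\qquad \bG^{[l]}:=\sum_{0\leq j<l}\bG_j .
\]
The matrices $\bV_k$ are $\cE$-measurable.

\begin{Lem}\label{gauss}
Suppose that $\EE\ve^3=\infty$, so that $T_n/n\to\infty$ almost surely.
\begin{enumerate}
\item[\textup{(i)}] $\sum_{k\leq n}\|\bY_k\|^3=\OP(T_n)$.
\item[\textup{(ii)}] Uniformly in $k\leq n$,
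\[
 \bI_k=\bV_k+\oP(T_n),\qquad \bV_k=\sum_{l=1}^k\ve_l^3\bG^{[k-l]}+\oP(T_n).
\]
For each fixed $t\in[0,1]$, we have $\bV_\nt=T_\nt\bG+\oP(T_n)$.
\item[\textup{(iii)}] On an extension of the probability space there are i.i.d.\ standard normal variables $N_l$, independent of $\cE$, such that uniformly in $k\leq n$,
\[
 \bS_k=\bGa_k+\oP(\sqrt{T_n})=\OP(\sqrt{T_n}),\qquad \bGa_k:=\sum_{l=1}^kg(\bm_l)N_l .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
The series $\sum_{j\geq0}\varrho^j\ve_{-j}^3$ converges almost surely, because $\ve_{-j}=\mathrm O(j)$. So \eqref{moments} gives $\sum_{k\leq n}\|\bm_k\|^3=\OP(T_n)$ and $\sum_{k\leq n}\|\bR_k\|^3=\OP(n)$, which proves (i). Put $\omega_k:=\|\bR_k\|(\|\bm_k\|+\|\bR_k\|)^2$. By H\"older's inequality,
\begin{equation}\label{omega}
 \sum_{k=1}^n\omega_k=\OP(n^{1/3}T_n^{2/3})=\oP(T_n).
\end{equation}

The entries of $gg^\top$ are cubic forms. Hence
$\|s_k\bY_k\bY_k^\top-g(\bm_k)g(\bm_k)^\top\|\leq K(\omega_k+\|\bY_k\|^2)$,
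and the first relation in (ii) follows.

Next expand $(\bbe^\top\bm_k)\bm_k\bm_k^\top$ as a triple series in the innovations. Its coefficients are absolutely summable. The products whose three indices are not all equal have bounded means, so their total contribution up to time $n$ is $\OP(n)$. The diagonal terms with nonpositive time indices have an almost surely finite sum. The other diagonal terms give $\sum_{l\leq k}\ve_l^3\bG^{[k-l]}$. For deterministic $k$, the distance of this sum from $T_k\bG$ is stochastically dominated by the finite variable $\sum_{j\geq0}\ve_{-j}^3\|\bG-\bG^{[j]}\|$. This completes (ii).

For (iii), take independent auxiliary uniform variables $U_k$ and put $\cG_k:=\cE\vee\sigma(X_j,U_j:j\leq k)$. Given $\cG_{k-1}$, the variable $D_k$ is a centred sum of independent Bernoulli variables, with variance $\tau_k^2:=\bbe^\top\bX_{k-1}$. Let $H_k$ be its conditional distribution function, and set
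\[
 N_k:=\Phi^{-1}\bigl((1-U_k)H_k(D_k-)+U_kH_k(D_k)\bigr),\qquad \Phi:=1-\overline\Phi .
\]
Then $N_k$ is standard normal, $\cG_k$-measurable and independent of $\cG_{k-1}$.

A standardized Bernoulli sum converges to the normal law as its variance tends to infinity. Since the second moments agree, the quantile functions converge in $L^2$. Consequently, for every $\delta>0$ there is a constant $K_\delta$ with
\[
 \EE\bigl((D_k-\tau_kN_k)^2\mid\cG_{k-1}\bigr)\leq\delta\tau_k^2+K_\delta .
\]
The inequality $(\sqrt x-\sqrt y)^2\leq|x-y|$ gives $\|g(\bX_{k-1})-g(\bm_k)\|^2\leq K\omega_k$. Now consider the $(\cG_k)$-martingale differences
\[
 D_k\bX_{k-1}-g(\bm_k)N_k=(D_k-\tau_kN_k)\bX_{k-1}+\bigl(g(\bX_{k-1})-g(\bm_k)\bigr)N_k .
\]
The sum of their conditional second moments is at most
\[
 K\sum_{k=1}^n\bigl(\delta\|\bY_k\|^3+K_\delta\|\bY_k\|^2+\omega_k\bigr).
\]
Since $\delta$ is arbitrary, (i) and \eqref{omega} show that the sum of conditional second moments is $\oP(T_n)$. The variable $T_n$ is $\cG_0$-measurable, so Lenglart's inequality makes the partial sums uniformly $\oP(\sqrt{T_n})$.

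The rest of $\bS_k$ is $\sum_{l\leq k}(D_l\be_{p+1}+(\ve_l-\mu)\bY_l)$. This $(\cF_k)$-martingale has stationary square integrable increments, so it is uniformly $\OP(\sqrt n)$. Finally, Doob's inequality conditionally on $\cE$ gives $\max_{k\leq n}\|\bGa_k\|=\OP(\sqrt{T_n})$.
\end{proof}

\subsection{Proof of Theorem \ref{iff}: sufficiency}

First suppose that $\EE\ve^3<\infty$, or that $\bal=\bs0$ and $\EE\ve^2<\infty$. Then $\bs J:=\EE(s_1\bY_1\bY_1^\top)$ is finite and positive definite. By the ergodic theorem and the martingale limit theorem (Subsection \ref{cited}), $(n\bs J)^{-1/2}\bS_\nt$ converges to a standard Wiener process. Thus $\hth_n-\bth=\OP(n^{-1/2})$. Square integrability and stationarity give $\max_{k\leq n}\|\bY_k\|=\oP(\sqrt n)$, so $\sum_{k\leq n}\|\bY_k\|^3=\oP(n^{3/2})$. Lemma \ref{second} now yields $\hI_n/n\stoch\bs J$, and \eqref{identity} gives the assertion.

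It remains to treat a slowly varying $L$ with $\EE\ve^3=\infty$. Then $\EE\ve^{5/2}<\infty$. By the relative stability theorem (Subsection \ref{cited}) there are constants $b_n$ such that
\begin{equation}\label{stability}
 T_\nt/b_n\stoch t,\qquad \max_{1\leq k\leq n}\ve_k^3=\oP(b_n).
\end{equation}
We have $b_n/n\to\infty$. Also $b_n=\mathrm O(n^{6/5})$, because $T_n\leq(\sum_{k=1}^n\ve_k^{5/2})^{6/5}$.

Different directions need different normalizations. Let $\mathcal H\subset\RR^{p+1}$ be the range of $\bG$, and let $\Pi$ be the orthogonal projection onto $\mathcal H^\perp$. The space $\mathcal H$ is spanned by those $\bv_j$ for which $\bbe^\top\bv_j>0$. Hence $\Pi\bm_k$ and $\bbe^\top\bm_k$ involve disjoint sets of innovations, and
\[
 \EE(s_k\|\Pi\bm_k\|^2)=\EE(\bbe^\top\bm_k+\sigma^2)\,\EE\|\Pi\bm_k\|^2<\infty .
\]
Moreover $\EE(s_k\|\bR_k\|^2)<\infty$ by the Cauchy--Schwarz inequality. So the matrix $\bs J:=\EE(s_1\Pi\bY_1\bY_1^\top\Pi)$ is finite, and it is positive definite on $\mathcal H^\perp$. Put $\bB_n:=b_n\bG+n\bs J$. We claim that
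\begin{equation}\label{bracket}
 \bB_n^{-1/2}\bI_\nt\bB_n^{-1/2}\stoch t\,\Id .
\end{equation}
For the block on $\mathcal H$ this follows from Lemma \ref{gauss}(ii) and \eqref{stability}. For the block on $\mathcal H^\perp$ it is the ergodic theorem. For any $x>0$, the mixed block of $\bI_\nt$ has norm at most
\[
 K_xn+\Bigl(\sum_{k=1}^ns_k\|\bY_k\|^2\Bigr)^{1/2}
 \Bigl(\sum_{k=1}^ns_k\|\Pi\bY_k\|^2\ind_{\{\|\bY_k\|>x\}}\Bigr)^{1/2}.
\]
Letting $n\to\infty$ and then $x\to\infty$ shows that this block is $\oP(\sqrt{nb_n})$. This proves \eqref{bracket}.

We check the conditional Lindeberg condition for $\bB_n^{-1/2}M_k\bY_k$. The component in $\mathcal H^\perp$ satisfies it by stationarity and square integrability. For the other component, split $M_k=D_k+(\ve_k-\mu)$ and use
\[
 (x+y)^2\ind_{\{|x+y|>\delta\}}\leq16\delta^{-2}x^4+4y^2,\qquad
 \EE(D_k^4\mid\cF_{k-1})\leq K\|\bY_k\|^2 .
\]
Its Lindeberg sum is at most
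\[
 K_\delta b_n^{-2}\sum_{k=1}^n\|\bY_k\|^6+Kb_n^{-1}\sum_{k=1}^n\|\bY_k\|^2 .
\]
By \eqref{moments} and \eqref{stability}, $\max_{k\leq n}\|\bY_k\|^3=\oP(b_n)$. With Lemma \ref{gauss}(i), this shows that the bound is $\oP(1)$. Therefore $\bB_n^{-1/2}\bS_\nt$ converges to a standard Wiener process.

It follows that $\hth_n-\bth=\OP(n^{-2/5})$. Lemmas \ref{second} and \ref{gauss}(i) give
\[
 \max_{k\leq n}\|\bDe_k(\hth_n-\bth)\|=\OP(n^{2/5}),\qquad \hI_n-\bI_n=\oP(n).
\]
Since $\|\bB_n^{-1/2}\|=\mathrm O(n^{-1/2})$, both errors are negligible. By \eqref{bracket} and Lemma \ref{root}, $\hI_n^{-1/2}\bB_n^{1/2}\stoch\Id$. The assertion follows from \eqref{identity}. \qed

\section{The process beyond the threshold}

\subsection{The random time change}

In this subsection $0<\sigma^2<\infty$ and $\EE\ve^3=\infty$. Lemmas \ref{second} and \ref{gauss}, together with \eqref{identity}, give
\begin{equation}\label{vector}
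 \hI_n=T_n\bG+\oP(T_n),\qquad \hS_k=\bGa_k-\frac kn\bGa_n+\oP(\sqrt{T_n}),
\end{equation}
uniformly in $k\leq n$. Fix $\ba\in\RR^p$ with $\ba^\top\bG\ba=1$. Then $\ba^\top\bV_n\ba/T_n\stoch1$. On the event $\ba^\top\bV_n\ba>0$, whose probability tends to one, define
\[
 \Xi_n(k):=\frac{\ba^\top(\bGa_k-\frac kn\bGa_n)}{(\ba^\top\bV_n\ba)^{1/2}},\qquad
 u_{n,k}:=\frac{\ba^\top\bV_k\ba}{\ba^\top\bV_n\ba}.
\]
Conditionally on $\cE$, and with $W$ independent of $\cE$,
\begin{equation}\label{clock}
 (\Xi_n(k))_{0\leq k\leq n}\stackrel{\mathcal D}=\Bigl(W(u_{n,k})-\frac knW(1)\Bigr)_{0\leq k\leq n}.
\end{equation}

\begin{Lem}\label{components}
Suppose that condition $\mathbf R$ holds and $\EE\ve^3=\infty$. Then $\cM_n^{(p+1)}\distr B$, and uniformly in $k\leq n$,
\[
 \bigl(\cM_n^{(i)}(k/n)\bigr)_{i\leq p}=(T_n\bG)^{-1/2}\Bigl(\bGa_k-\frac kn\bGa_n\Bigr)+\oP(1).
\]
In particular, $\cM_n^{(i)}(k/n)=\Xi_n(k)+\oP(1)$ uniformly, where $\ba=\bG^{-1/2}\be_i$.
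\end{Lem}

\begin{proof}
Put $\bB_n:=\operatorname{diag}(T_n\bG,\,n\EE s_1)$. By Lemma \ref{second}, the last row of $\hI_n$ is $\OP(n)$, and its last entry is $n\EE s_1+\oP(n)$. Together with \eqref{vector}, this gives $\bB_n^{-1/2}\hI_n\bB_n^{-1/2}\stoch\Id$. By Lemma \ref{root},
\[
 \bcM_n(k/n)=(\Id+\oP(1))\bB_n^{-1/2}\hS_k .
\]
The first $p$ coordinates of $\hS_k$ are described by \eqref{vector}. By Lemma \ref{second}, the last one is uniformly equal to $\sum_{j\leq k}M_j-\frac kn\sum_{j\leq n}M_j+\oP(\sqrt n)$. The martingale limit theorem for the stationary sequence $(M_j)$ finishes the proof.
\end{proof}

\begin{Lem}\label{lower}
Suppose that $L$ is not slowly varying. For every $t\in(0,1)$ there is $\eta(t)>0$ such that
\[
 \limsup_{n\to\infty}\PP(\Xi_n(\nt)\geq c)\geq\eta(t)\,\overline\Phi\bigl(c(1-t)^{-3/2}\bigr),\qquad c>0 .
\]
The same bound holds after adding an $\oP(1)$ term to $\Xi_n(\nt)$.
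\end{Lem}

\begin{proof}
Since $0\leq L(2x)-L(x)\leq8x^3\PP(\ve>x)$, there is a constant $K_0$ and a sequence of values $x\to\infty$ with $L(x)\leq K_0x^3\PP(\ve>x)$. Take $n:=\lfloor1/\PP(\ve>x)\rfloor$ along this sequence. Then $n\PP(\ve>x)\to1$ and $nL(x)\leq K_0x^3$.

With probability tending to $\mathrm e^{-(1-t)}$, no innovation with index in $(nt,n]$ exceeds $x$. Given this event, Markov's inequality shows that $T_n-T_\nt\leq4K_0x^3$ with probability at least $1/2$, for large $x$. Independently, the number of innovations exceeding $x$ with index in $[1,nt]$ is asymptotically Poisson with mean $t$. So it exceeds $4K_0/t$ with positive limiting probability. When all these events occur, $T_\nt\geq(1-t)T_n$. Thus this $\cE$-measurable inequality has probability at least some $\eta(t)>0$, eventually along the sequence.

By Lemma \ref{gauss}(ii), $u_{n,\nt}=T_\nt/T_n+\oP(1)$. By \eqref{clock}, $\Xi_n(k)$ is conditionally centred normal with variance
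\[
 u_{n,k}(1-k/n)^2+(1-u_{n,k})(k/n)^2 .
\]
For $k=\nt$ this is at least $(1-t)^3-\oP(1)$ on the event above, which proves the bound. The last assertion follows from the continuity of $\overline\Phi$.
\end{proof}

\subsection{Proof of Theorem \ref{iff}: necessity under finite variance}

Suppose that $\bal\neq\bs0$, $\EE\ve^2<\infty$ and $\bcM_n\distr\bcB$, but that $L$ is not slowly varying. Then $\EE\ve^3=\infty$. By our convention, $\bQ_n$ and $\hI_n$ must be positive definite with probability tending to one.

If $\alpha_q>0$, then $\bbe^\top\bv_{q-1}>0$. Hence $\bG\neq\bs0$, and we can choose $\ba$ with $\ba^\top\bG\ba=1$. The Cauchy--Schwarz inequality and \eqref{vector} give
\[
 \|\bcM_n(t)\|\geq\frac{\ba^\top\hS_\nt}{(\ba^\top\hI_n\ba)^{1/2}}=\Xi_n(\nt)+\oP(1).
\]
Lemma \ref{lower} with $t=1/4$ now yields
\[
 \PP(\|\bcB(1/4)\|\geq c)\geq\eta(1/4)\,\overline\Phi\bigl(c\sqrt{64/27}\bigr),\qquad c>0 .
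\]
As $c\to\infty$, the logarithms of the two sides are asymptotic to $-8c^2/3$ and $-32c^2/27$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{size}}

Part (i) follows from Theorem \ref{iff} if $\EE\ve^3<\infty$, and from Lemma \ref{components} otherwise.

For (ii), first let $\EE\ve^3=\infty$. Apply Lemma \ref{comparison} to \eqref{clock}, conditionally on $\cE$. The law of $F_m(W)$ is continuous, so the error in Lemma \ref{components} does not affect the bound. If $\EE\ve^3<\infty$, use Theorem \ref{iff}, and apply Lemma \ref{comparison} with $u_k=k/n$ and $n\to\infty$.

The first assertion of (iii) follows from Theorem \ref{iff}. For the second, let $\pi(c):=\limsup_n\PP(F_m(\cM_n^{(i)})\geq c)$. We have $\cM_n^{(i)}(t)\leq F_m(\cM_n^{(i)})\leq F_3(\cM_n^{(i)})$. Part (ii) and Lemmas \ref{components} and \ref{lower} therefore give
\[
 \eta(t)\,\overline\Phi\bigl(c(1-t)^{-3/2}\bigr)\leq\pi(c)\leq\PP(F_3(W)\geq c).
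\]
Take logarithms, divide by $c^2$, and let $c\to\infty$ and then $t\to0$. By \eqref{feller} we obtain $\log\pi(c)\sim-c^2/2$. Substituting \eqref{critical} completes the proof. \qed

\subsection{Proof of Theorem \ref{example}}

We use widely separated blocks of atoms, in the spirit of Doeblin's universal laws (Feller, 1971, XVII.9).

\begin{Lem}\label{law}
There is a law with the moment properties in Theorem \ref{example} and with $\EE\ve^3=\infty$, such that $\max_{1\leq k\leq n}\ve_k^3/T_n\stoch1$ along a sequence $n=n_r\to\infty$.
\end{Lem}

\begin{proof}
Decreasing $h$, we may assume that $h(x)\leq1+\log(1+x)$. Put $n_0:=1$. At step $r\geq1$, choose an integer $\lambda_r\geq2$ and define $\ell_r$ so that
\[
 \lambda_r^3\geq r^2(1+\ell_1+\dots+\ell_{r-1}),\qquad \ell_r:=r^{-3}\sum_{j=1}^{r^4}\lambda_r^{3j}.
\]
Next choose an integer $y_r$ larger than all previous atoms. Take it so large that $h\geq2^r\ell_r$ on $[y_r,\infty)$ and $n_r:=y_r^3\geq r2^{r+1}n_{r-1}$. Block $r$ consists of the atoms
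\[
 \PP(\ve=y_r\lambda_r^j):=\frac1{r^3n_r},\qquad j=1,\dots,r^4 .
\]
Its mass is $r/n_r\leq2^{-r-1}$. The mass left over by all blocks is placed at zero.

Block $r$ contributes $\ell_r\geq1$ to $\EE\ve^3$ and at most $2^{-r}$ to $\EE(\ve^3/h(\ve))$. This proves the moment assertions.

Consider a sample of size $n_r$. It misses block $r$ with probability at most $\mathrm e^{-r}$. It meets a later block with probability at most $2^{-r}$. It hits some atom of block $r$ twice with probability at most $r^4\cdot r^{-6}$. Outside these three events, the largest cube is at least $n_r\lambda_r^3$, and the other cubes from block $r$ sum to at most $(\lambda_r^3-1)^{-1}$ times the largest. The cubes from earlier blocks have expected sum at most $n_r\lambda_r^3/r^2$. Since $\lambda_r\to\infty$, the lemma follows.
\end{proof}

Use this law, let $\alpha_1>0$, and work along $n=n_r$. Let $\kappa$ be the first index at which $\max_{1\leq k\leq n}\ve_k$ is attained. The maximum is unique with probability tending to one. By exchangeability, $\kappa/n$ therefore converges in law to a uniform variable $U$ on $[0,1]$. Lemma \ref{gauss}(ii) gives
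\begin{equation}\label{outbreak}
 \max_{k\leq n}\bigl\|\bV_k/T_n-\bG^{[k-\kappa]}\bigr\|\stoch0 .
\end{equation}

\emph{Proof of (i).} Take $\ba=\bG^{-1/2}\be_i$ and put $w_j:=\ba^\top\bG^{[j]}\ba$. Thus $w_j=0$ for $j\leq0$, and $w_j\uparrow1$. By \eqref{outbreak} and the uniform continuity of $W$, the right side of \eqref{clock} is uniformly within $\oP(1)$ of
\[
 W(w_{k-\kappa})-\frac knW(1).
\]
For $\kappa\leq k\leq\kappa+\sqrt n$ we may replace $k/n$ by $\kappa/n$. The values at all other $k$ lie, up to $\oP(1)$, between $-\frac\kappa nW(1)$ and $(1-\frac\kappa n)W(1)$. Up to $\oP(1)$, these two numbers are the values at the ends of the window. By Lemma \ref{components},
\[
 F_3(\cM_n^{(i)})\distr\sup_{j\geq0}W(w_j)-\inf_{j\geq0}W(w_j).
\]
This limit tends to $F_3(W)$ as the mesh $\sup_j(w_{j+1}-w_j)$ tends to zero. In view of Theorem \ref{size}(ii), it remains to make the mesh small by choosing $\bal$.

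If $p=1$, then $w_j=1-\alpha_1^{3j}$ for $j\geq0$, and we let $\alpha_1\to1$.

If $p\geq2$, take $\alpha_1=\delta$ and $\alpha_p=1-2\delta$, with all other coefficients zero. Then $\|\bG_j\|\leq3p\delta$, so the mesh is at most $3p\delta\|\bG^{-1}\|$. We show that $\|\bG^{-1}\|$ stays bounded as $\delta\to0$. Below, $c_1,c_2>0$ depend only on $p$, and $\delta$ is small.

Let $1/\delta\leq j\leq2/\delta$, and write $j=dp+l$ with $0\leq l<p$. Counting lines of descent with $d$ steps of length $p$ and $l$ steps of length one gives
\[
 \psi_j\geq\binom{d+l}{l}\delta^l(1-2\delta)^d\geq c_1 .
\]
Hence $\bbe^\top\bv_j\geq c_1\delta/2$. The matrix $(\bv_j,\dots,\bv_{j+p-1})$ has entries in $[0,1]$, and its determinant has absolute value $(1-2\delta)^j$. Its smallest singular value is therefore bounded away from zero. So any $p$ consecutive indices in $[1/\delta,2/\delta]$ contribute at least $c_2\delta\,\Id$ to $\bG$. There are at least $1/(2p\delta)$ disjoint groups of this kind, which gives the required bound.

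\emph{Proof of (ii).} Put $\kappa':=\min(\kappa+\lfloor\sqrt n\rfloor,n)$. By \eqref{outbreak}, both $\bGa_\kappa$ and $\bGa_n-\bGa_{\kappa'}$ are $\oP(\sqrt{T_n})$. Conditioning on $\cE$ shows that
\[
 \bigl((T_n\bG)^{-1/2}\bGa_n,\kappa/n\bigr)\distr(\bs N,U),
\]
where $\bs N$ is a standard normal vector in $\RR^p$, independent of $U$. By Lemma \ref{components}, the first $p$ components of $\bcM_n$ at $\kappa/n$ and $\kappa'/n$ converge jointly to $-U\bs N$ and $(1-U)\bs N$. Hence the upper limit of the rejection probability is at least
\[
 \PP\Bigl(\max(U,1-U)\max_{i\leq p}|N^{(i)}|>C_m(\gamma^*)\Bigr),
\]
which does not depend on $\bal$. As $p\to\infty$, we have $\max_i|N^{(i)}|/\sqrt{2\log p}\stoch1$, whereas $C_m(\gamma^*)/\sqrt{2\log p}\to1/2$ by \eqref{critical}. Since $\max(U,1-U)>1/2$ almost surely, the probability tends to one. \qed

\subsection{Proof of Theorem \ref{iff}: necessity of a finite variance}\label{infinite}

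Suppose that $\bal\neq\bs0$, $\EE\ve^2=\infty$ and $\bcM_n\distr\bcB$. We derive a contradiction. The limit is continuous, so the largest jump of $\bcM_n$ tends to zero in probability. By the Cauchy--Schwarz inequality,
\begin{equation}\label{jumps}
 \max_{k\leq n}\frac{(\hM_kY_k^{(i)})^2}{\be_i^\top\hI_n\be_i}\stoch0,\qquad i=1,\dots,p+1 .
\end{equation}
We no longer use the stationary version. Instead put $\ve_k:=0$ for $k\leq0$. Then \eqref{moments} holds for the families of the immigrants. The initial individuals again affect only finitely many terms.

\emph{Step 1: all moments of order below two are finite.}
Let $\Sigma_n:=\sum_{k\leq n}\ve_k^2$ and $\bar\ve_n:=n^{-1}\sum_{k\leq n}\ve_k$, and read $0/0$ as $0$. Almost surely $\Sigma_n/n\to\infty$. For every $x>0$,
\[
 n\bar\ve_n\leq nx+\bigl(\Sigma_n\,\#\{k\leq n:\ve_k>x\}\bigr)^{1/2}.
\]
So the ratio $n\bar\ve_n^2/\Sigma_n$, which is at most one, tends to zero almost surely and in mean.

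Define the vectors $\bs f_j:=\Sigma_n^{-1/2}(\ve_{k-j})_{k=1}^n\in\RR^n$, $j\geq0$. Then $\|\bs f_j\|\leq1$ and $\|\bs f_j\|\stoch1$. For $j\neq l$, exchangeability gives
\[
 0\leq\EE(\bs f_j^\top\bs f_l)\leq n\EE\frac{\ve_1\ve_2}{\Sigma_n}
 \leq\frac n{n-1}\EE\frac{n\bar\ve_n^2}{\Sigma_n}\to0 .
\]
The inner product of $\bs f_j$ with the unit vector $n^{-1/2}(1,\dots,1)^\top$ also tends to zero. Since $n\bar\ve_n=\mathrm o(\Sigma_n)$, inequality \eqref{moments} with $\nu=2$ yields
\[
 \bs x_i:=\Sigma_n^{-1/2}(X_{k-i})_{k=1}^n=\sum_{j\geq0}\psi_j\bs f_{i+j}+\oP(1),\qquad 0\leq i\leq p,
\]
with the error measured in the Euclidean norm.

The sequence $(\psi_j)$ is summable, and its shifts are linearly independent. Hence the Gram matrix of $\bs x_1,\dots,\bs x_p$ and the constant unit vector has a positive definite limit. This Gram matrix is $\bs\Lambda_n^{-1}\bQ_n\bs\Lambda_n^{-1}$, where $\bs\Lambda_n^2:=\operatorname{diag}(\Sigma_n,\dots,\Sigma_n,n)$. All these regressors are asymptotically orthogonal to $\bs f_0$, and the recursion for $\psi_j$ gives $\bs x_0-\sum_i\alpha_i\bs x_i=\bs f_0+\oP(1)$. Therefore the estimate of $\bal$ is consistent, and
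\[
 \Sigma_n^{-1/2}(\hM_k)_{k=1}^n=\bs f_0+\oP(1).
\]
The last diagonal entry of $\hI_n$ equals $\sum\hM_k^2$. So \eqref{jumps} implies
\begin{equation}\label{smallmax}
 \max_{k\leq n}\ve_k^2=\oP(\Sigma_n).
\end{equation}
By the relative stability theorem, the truncated second moment of $\ve$ is slowly varying. Thus $\EE\ve^\nu<\infty$ for $0<\nu<2$. In particular $\mu$ is finite, and $\Sigma_n=\OP(n^{11/10})$.

\emph{Step 2: one innovation dominates the sum of cubes with positive probability.}
The sequence $x^{5/2}\PP(\ve\geq x)$, $x=1,2,\dots$, is unbounded, since $\EE\ve^2=\infty$. Let $x\to\infty$ through its record indices. Then
\[
 \EE\min(\ve,x)^3\leq\sum_{y=1}^x3y^2\PP(\ve\geq y)\leq6x^3\PP(\ve\geq x).
\]
Put $n:=\lfloor1/(24\PP(\ve\geq x))\rfloor$, so that eventually $n\leq x^{5/2}$. Fix $q$ with $\alpha_q>0$. The events
\[
 \Bigl\{\ve_l\geq x,\ \sum_{k\leq n,\,k\neq l}\ve_k^3<x^3\Bigr\},\qquad 1\leq l\leq n-q,
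\]
are disjoint. By Markov's inequality for the truncated cubes, each has probability at least $\frac34\PP(\ve\geq x)$. So their union $\Omega_n$ has probability bounded away from zero.

From now on we condition on $\Omega_n$, which preserves all $\OP$ and $\oP$ statements. Let $\kappa$ be the index of the large innovation, and put $Z:=\ve_\kappa$. Then $T_n\leq2Z^3$ and $Z\geq n^{2/5}$.

\emph{Step 3: the dominant innovation causes a jump.}
By \eqref{moments}, $\sum_{k\leq n}\|\bY_k\|^3=\OP(T_n)=\OP(Z^3)$. Lenglart's inequality conditionally on $\cE$ gives $\sum D_k\bY_k=\OP(Z^{3/2})$ and $\sum D_k=\OP(\sqrt n)$. The von Bahr--Esseen inequality with exponent $5/3$, applied before conditioning, gives $\sum(\ve_k-\mu)\bY_k=\OP(n^{3/5})$. Using \eqref{smallmax}, we obtain
\[
 \|\bs\Lambda_n^{-1}\bS_n\|=\OP\bigl(Z^{3/2}\Sigma_n^{-1/2}+n^{1/10}\bigr)=\oP(\sqrt Z),\qquad
 \max_{k\leq n}\|\bs\Lambda_n^{-1}\bY_k\|=\oP(1).
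\]
Therefore $M_k-\hM_k=\bY_k^\top\bQ_n^{-1}\bS_n=\oP(\sqrt Z)$, uniformly in $k\leq n$.

By Step 1, $\widehat\bbe_n=\OP(1)$ and $\widehat\sigma_n^2=\OP(\Sigma_n/n)$. Hence
\[
 \be_q^\top\hI_n\be_q=\OP(T_n+\Sigma_n^2/n)=\OP(Z^3).
\]
Since $Y^{(q)}_{\kappa+q}=X_\kappa\geq Z$, relation \eqref{jumps} now forces $M_{\kappa+q}=\oP(\sqrt Z)$.

However, $\Omega_n$, $\kappa$ and $Z$ are determined by the innovations. Condition on these, on the initial vector, and on all Bernoulli variables except $\xi_{q,\kappa+q,j}$, $j\leq Z$. Then $M_{\kappa+q}$ is a shifted binomial variable with parameters $Z$ and $\alpha_q\in(0,1)$. Its atoms have mass at most $KZ^{-1/2}$, so
\[
 \PP\bigl(|M_{\kappa+q}|\leq\delta\sqrt Z\mid\Omega_n\bigr)\leq K\delta+\mathrm o(1).
\]
For small $\delta$ this is a contradiction. The proof of Theorem \ref{iff} is complete. \qed

\section{Technical details}

\subsection{Results quoted from the literature}\label{cited}

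Besides the standard martingale inequalities, we use three results.

\emph{Martingale limit theorem} (Jacod and Shiryaev, 2003, VIII.3.33). Consider an array of conditionally square integrable martingale differences in $\RR^d$. Suppose that, for each $t$, the sums of conditional covariances up to $\nt$ converge in probability to $t\,\Id$. Suppose also that the conditional Lindeberg sums tend to zero in probability. Then the partial sum process converges to a standard Wiener process.

\emph{Relative stability} (Feller, 1971, VII.7 and VIII.9; O'Brien, 1980). Let $Z_k$ be i.i.d., nonnegative and not almost surely zero. The following are equivalent:
\begin{enumerate}
\item[(a)] $\EE(Z_1\ind_{\{Z_1\leq x\}})$ is slowly varying;
\item[(b)] $b_n^{-1}\sum_{k\leq n}Z_k\stoch1$ for some constants $b_n$;
\item[(c)] $\max_{k\leq n}Z_k/\sum_{k\leq n}Z_k\stoch0$.
\end{enumerate}
Taking powers of Laplace transforms shows that (b) implies $b_n^{-1}\sum_{k\leq nt}Z_k\stoch t$.

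\emph{Log-concavity} (Pr\'ekopa, 1973). If $\bs Z$ is a Gaussian vector and $\mathcal K$ is a closed convex set, then $\bs y\mapsto\PP(\bs Z+\bs y\in\mathcal K)$ is log-concave.

\subsection{Square roots of matrices}

Our normalizing matrices have eigenvalues of different orders, so we need a relative perturbation bound. Bounds of this kind are known (see Mathias, 1997); we include a short proof.

\begin{Lem}\label{root}
Let $\bs H_n$ and $\bB_n$ be positive definite matrices of a fixed size. If $\bB_n^{-1/2}\bs H_n\bB_n^{-1/2}\to\Id$, then $\bs H_n^{-1/2}\bB_n^{1/2}\to\Id$. The same holds for convergence in probability.
\end{Lem}

\begin{proof}
Write $a:=\bs H_n^{1/2}$, $b:=\bB_n^{1/2}$, $d:=b^{-1}a^2b^{-1}-\Id$ and $z:=b^{-1}a-\Id$. Multiplication shows that $z+bza^{-1}=dba^{-1}$. In the Frobenius inner product,
$\langle z,bza^{-1}\rangle=\|b^{1/2}za^{-1/2}\|_F^2\geq0$. Hence
\[
 \|z\|_F\leq\|d\|_F\|ba^{-1}\|=\|d\|_F\|(\Id+d)^{-1}\|^{1/2}\to0 .
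\]
Thus $b^{-1}a\to\Id$, and its inverse has the same limit.
\end{proof}

\subsection{Comparison with the Wiener process}

\begin{Lem}\label{comparison}
Let $0=u_0\leq u_1\leq\dots\leq u_n=1$ be deterministic, and put $\Xi(k):=W(u_k)-\frac knW(1)$. Then
\[
 \PP(F_m(\Xi)\leq c)\geq\PP(F_m(W)\leq c),\qquad c>0,\quad m=2,3 .
\]
\end{Lem}

\begin{proof}
We prove the inequality conditionally on $W(1)=x$. Write
\[
 \Xi=\frac1n\sum_{l=1}^n\Xi^l,\qquad \Xi^l(k):=W(u_k)-\ind_{\{k\geq l\}}W(1).
\]
Under the conditioning, these vectors are deterministic translates of one Gaussian vector. The set $\{F_m\leq c\}$ is convex, so log-concavity gives
\[
 \PP(F_m(\Xi)\leq c\mid W(1)=x)\geq\min_l\PP(F_m(\Xi^l)\leq c\mid W(1)=x).
\]
Fix $l$, put $w:=1-u_l$, and rotate the increments of $W$:
\[
 W^*(s):=\begin{cases}W(u_l+s)-W(u_l),&0\leq s\leq w,\\ W(1)-W(u_l)+W(s-w),&w\leq s\leq1.\end{cases}
\]
This is a Wiener process with $W^*(1)=W(1)$. We have $\Xi^l(k)=W^*(u_k-u_l)-W^*(w)$ for $k\geq l$, and $\Xi^l(k)=W^*(w+u_k)-W^*(w)$ for $k<l$. Hence $F_3(\Xi^l)\leq F_3(W^*)$, which settles the case $m=3$.

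For $m=2$ we have $F_2(\Xi^l)\leq F_2(W^*-W^*(w))$. If $w\in\{0,1\}$, the right side has the same conditional law as $F_2(W)$, using time reversal when $w=1$. So let $0<w<1$.

Denote by $d_s$ the density at time $s$ of a Wiener process started at zero and killed at $\pm c$, extended by zero outside $[-c,c]$. The two parts of $W^*-W^*(w)$, read outwards from time $w$, are independent Wiener processes. Hence $W^*(1)$ has subdensity $d_w*d_{1-w}$ on the event $F_2(W^*-W^*(w))\leq c$. On the event $F_2(W)\leq c$, the subdensity of $W(1)$ is $d_1$. It remains to show that $d_w*d_{1-w}\geq d_1$.

Let $\varphi_s$ be the $N(0,s)$ density, and put $\vartheta_s(y):=\sum_{j\in\mathbb Z}(-1)^j\varphi_s(y+2jc)$. By the reflection principle, $\vartheta_s=d_s$ on $[-c,c]$. Since $\vartheta_s(y+2c)=-\vartheta_s(y)$, we have $\vartheta_s\leq d_s$ on $[-2c,2c]$. The same antiperiodicity gives, for $|x|\leq c$,
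\[
 d_1(x)=(\varphi_w*\vartheta_{1-w})(x)=\int_{-c}^c\vartheta_w(y)\vartheta_{1-w}(x-y)\,\mathrm dy\leq(d_w*d_{1-w})(x).
\]
For $|x|>c$ we have $d_1(x)=0$, so the inequality holds there too.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Barczy, M., Basrak, B., Kevei, P., Pap, G., \& Planini\'c, H. (2021). Statistical inference of subcritical strongly stationary Galton--Watson processes with regularly varying immigration. \emph{Stochastic Process. Appl.}, 132, 33--75. arXiv:1910.01420.
\item Cs\"org\H o, M., Szyszkowicz, B., \& Wang, Q. (2003). Donsker's theorem for self-normalized partial sums processes. \emph{Ann. Probab.}, 31, 1228--1240.
\item Feller, W. (1951). The asymptotic distribution of the range of sums of independent random variables. \emph{Ann. Math. Statist.}, 22, 427--432.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II (2nd ed.). Wiley.
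\item Gin\'e, E., G\"otze, F., \& Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.}, 25, 1514--1531.
\item Gombay, E. (2008). Change detection in autoregressive time series. \emph{J. Multivariate Anal.}, 99, 451--464.
\item G\'orecki, T., Horv\'ath, L., \& Kokoszka, P. (2018). Change point detection in heteroscedastic time series. \emph{Econom. Stat.}, 7, 63--88.
\item Jacod, J., \& Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes} (2nd ed.). Springer.
\item Kang, J., \& Lee, S. (2009). Parameter change test for random coefficient integer-valued autoregressive processes with application to polio data analysis. \emph{J. Time Series Anal.}, 30, 239--258.
\item Klimko, L. A., \& Nelson, P. I. (1978). On conditional least squares estimation for stochastic processes. \emph{Ann. Statist.}, 6, 629--642.
\item Mathias, R. (1997). A bound for the matrix square root with application to eigenvector perturbation. \emph{SIAM J. Matrix Anal. Appl.}, 18, 861--867.
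\item Ned\'enyi, F. (2014). A CUSUM type change detection test based on martingale differences. arXiv:1407.4412.
\item O'Brien, G. L. (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.}, 17, 539--545.
\item Pap, G., \& Szab\'o, T. T. (2013). Change detection in INAR($p$) processes against various alternative hypotheses. \emph{Comm. Statist. Theory Methods}, 42, 1386--1405. arXiv:1111.2532.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 335--343.
\end{list}

\end{document}
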